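# A Region-Free Proof that Timed-Opacity Emptiness is Decidable for L/U Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running time of a system may betray a secret. An execution time is *opaque* if it is shared by a run that visits a private location and a run that avoids it. André and Sun showed that, for lower/upper parametric timed automata (L/U-PTAs), one can decide whether some parameter valuation admits an opaque execution time. We give a short, self-contained proof of this theorem. It uses no regions and no decision procedure for arithmetic, and it does not compute the execution times. Finiteness comes from one observation: a backward step creates a new constant only by subtracting two numbers of a fixed interval $[0,K]$. The same argument shows that the problem is in PSPACE and, with one more clock, computes the opaque execution times of a timed automaton.

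## 1 Introduction

An attacker who cannot look inside a system can often still time it. André and Sun [AS19] modeled this situation by a timed automaton (TA) with a private location and a final location. A measured execution time is harmless when it can be explained both with and without a visit to the private location.

When some timing constants are left open as parameters [AHV93], one asks whether they can be chosen so that such a time exists. This is the *timed-opacity emptiness* problem. It is undecidable in general [AS19, Proposition 2]. The main decidability theorem of that paper, [AS19, Theorem 1], settles it for L/U-PTAs, in which each parameter either only tightens or only relaxes the constraints as it grows.

We reprove this theorem from the definitions, in its full setting: dense time, any number of clocks and of non-negative rational parameters, invariants, and both strict and non-strict linear constraints with integer coefficients.

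The proofs we know all rest on the region construction of Alur and Dill [AD94], and most of them then analyze the durations of paths in the region graph. Neither is needed. After two standard reductions, it suffices to eliminate one real variable, the delay before an edge, from a conjunction of inequalities. An upper bound $x\le b$ and a lower bound $y\ge a$ combine into $x-y\le b-a$. If $a$ and $b$ lie in $[0,K]$, then $|b-a|\le K$. So the constants never grow, and only finitely many conjunctions can arise.

**Outline.** Section 2 discusses earlier proofs and the origin of each ingredient. Sections 3 and 4 define the model and the problem. Section 5 contains the whole proof. Section 6 draws two consequences, and Section 7 concludes.

## 2 Related works

Opacity of TAs is undecidable when the attacker observes timed actions [Cas09]. This motivated the weaker attacker of [AS19], who sees only the execution time.

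In [AS19], the theorem is obtained by removing the parameters and then computing all execution times on a region graph. That proof describes these times as a finite union of intervals, which is not always possible (see [ALLMS23, Fig. 3], or Example 1 below). The journal version [ALMS22] replaces this step with an analysis of durations in the region graph, following [BDR08], and with mixed real-integer arithmetic [Wei99]. In [ALLMS23], the non-parametric step is handled by parametric TCTL model checking. Unary automata are used for related problems in [ALM23], and Dépernet and Lefaucheux [DL26] determine the exact complexity of opacity for *all* execution times.

The shortest route that we can assemble from the literature has three steps.

1. Remove the parameters as Hune, Romijn, Stoelinga and Vaandrager do [HRSV02].
2. Reduce the existence of two indistinguishable runs to reachability. Self-composition [BDR04] is used for this purpose in the synthesis procedure of [AS19]. For timed-word observations, a reduction to reachability is given in [ADL24, Theorem 4.6].
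3. Decide reachability with regions [AD94].

Lemmas 1 and 2 below are the first two steps, reproved in a few lines each; the ideas belong to those works. The difficulty of the theorem lies in the third step. There one must define an equivalence from truncated integer parts and the order of fractional parts, prove it compatible with guards, resets and delays, and compute the successors of its classes. We replace all of this with Lemma 3.

Backward symbolic analysis is due to Henzinger, Nicollin, Sifakis and Yovine [HNSY94], and it is well known to terminate (see the survey [BGHSS22]). The usual justification is that the computed sets are unions of regions, so it presupposes the third step. Gastin, Mukherjee and Srivathsan [GMS19] propagate guards backward through resets in order to define a simulation relation. We claim neither the backward algorithm nor its termination as new. Our contribution is to prove termination directly, by bounding the constants in one step of Fourier–Motzkin elimination, and so to obtain a proof of the opacity theorem that invokes no result about timed automata. The bound is elementary and may be folklore.

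## 3 Preliminaries

### 3.1 Clocks, parameters and guards

Let $\mathbb X$ be a finite set of clocks. A clock valuation is a map $\mu:\mathbb X\to\mathbb R_{\ge0}$, and $\vec 0$ is the zero valuation. The valuation $\mu+d$ adds $d\ge0$ to every clock, and $[\mu]_R$ sets the clocks of $R\subseteq\mathbb X$ to zero. For a constraint $\varphi$, let $\varphi[R:=0]$ be the result of replacing the clocks of $R$ by $0$. Thus $\mu\models\varphi[R:=0]$ iff $[\mu]_R\models\varphi$.

Let $\mathbb P$ be a finite set of parameters. A parameter valuation is a map $v:\mathbb P\to\mathbb Q_{\ge0}$. A *guard* is a conjunction of comparisons ($<,\le,=,\ge,>$) between a clock and an affine function of the parameters with integer coefficients. After splitting equalities and changing signs, every conjunct has the form

$$\pm x\ \prec\ \sum_{p\in\mathbb P}\beta_p\,p+c,\qquad {\prec}\in\{<,\le\},\quad \beta_p,c\in\mathbb Z. \tag{1}$$

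### 3.2 Parametric timed automata

**Definition 1 (PTA).** A PTA $\mathcal A$ over $\mathbb X$ and $\mathbb P$ consists of a finite set $L$ of locations, an initial location $\ell_0$, a guard $I(\ell)$ for each location (its *invariant*), and finitely many edges $(\ell,g,R,\ell')$, where $g$ is a guard and $R\subseteq\mathbb X$.

We omit action labels, which play no role. Substituting a valuation $v$ for the parameters gives a TA $v(\mathcal A)$.

**Definition 2 (run).** A run of a TA is a sequence $(\ell_0,\mu_0),(d_1,e_1),(\ell_1,\mu_1),\dots,(d_n,e_n),(\ell_n,\mu_n)$, with $n\ge0$ and $\mu_0=\vec0\models I(\ell_0)$, such that for $1\le i\le n$:

- $d_i\ge0$, and $\mu_{i-1}+\delta\models I(\ell_{i-1})$ for all $\delta\in[0,d_i]$;
- $e_i=(\ell_{i-1},g_i,R_i,\ell_i)$ is an edge, and $\mu_{i-1}+d_i\models g_i$;
- $\mu_i=[\mu_{i-1}+d_i]_{R_i}$, and $\mu_i\models I(\ell_i)$.

The *date* of $e_i$ is $d_1+\dots+d_i$, and the *duration* of the run is $d_1+\dots+d_n$.

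**Definition 3 (L/U-PTA [HRSV02]).** A PTA is an L/U-PTA if its parameters can be split into *lower-bound* and *upper-bound* parameters so that, in every inequality (1) of its guards and invariants, $\beta_p\le0$ when $p$ is a lower-bound parameter and $\beta_p\ge0$ when $p$ is an upper-bound parameter.

*Remark 1.* The definition printed in [AS19] spells out the sign condition only for positive coefficients. The monotonicity lemma used there needs it for negative ones too, and [ALMS22, Definition 2] states both conditions. We follow this standard definition.

## 4 Timed-opacity problems

Fix a private location $\ell_{priv}$ and a final location $\ell_f$. Following [AS19], a run that visits $\ell_f$ is *private* if it visits $\ell_{priv}$ no later than its first visit to $\ell_f$. It is *public* if it does not visit $\ell_{priv}$ before that visit. Later papers also require the run to stop in $\ell_f$.

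In all these versions, a deterministic automaton of constant size reading $\ell_0\ell_1\cdots\ell_n$ can tell whether the run is private and whether it is public. We record its state in the locations, which changes no constraint. We may therefore assume that there are sets $F_{priv},F_{pub}\subseteq L$ such that a run is private iff it ends in $F_{priv}$, and public iff it ends in $F_{pub}$. Everything below holds for arbitrary such sets.

**Definition 4 (opaque execution times).** For a TA $\mathcal T$, let $D(\mathcal T)$ be the set of reals that are the duration of both a private run and a public run.

In the terms of [AS19], $\mathcal T$ is opaque for a set of execution times exactly when that set is included in $D(\mathcal T)$.

> **Timed-opacity emptiness problem**
> **Input:** A PTA $\mathcal A$ with locations $\ell_{priv}$ and $\ell_f$.
> **Problem:** Is $D(v(\mathcal A))$ empty for every parameter valuation $v$?

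**Example 1.** Take one clock $x$, no invariants, and four edges:

| Edge | Guard | Reset |
|---|---|---|
| $\ell_0\to\ell_{priv}$ | $x=0$ | none |
| $\ell_{priv}\to\ell_{priv}$ | $x=2$ | $x$ |
| $\ell_{priv}\to\ell_f$ | $x=0$ | none |
| $\ell_0\to\ell_f$ | $p_1+1<x<p_2$ | none |

This is an L/U-PTA with lower-bound parameter $p_1$ and upper-bound parameter $p_2$. The private durations are the even natural numbers. The opaque times under $v$ are those that lie strictly between $v(p_1)+1$ and $v(p_2)$.

## 5 Decidability for L/U-PTAs

Let $\mathcal A$ be an L/U-PTA. We remove its parameters, run two copies side by side, and search the result backward.

### 5.1 Removing the parameters

Delete from $\mathcal A$ every inequality (1) in which an upper-bound parameter has a non-zero coefficient, and set the parameters to $0$ in the other inequalities. This gives a TA $\mathcal A_{0,\infty}$ with integer constants.

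**Lemma 1.** $D(\mathcal A_{0,\infty})=\bigcup_v D(v(\mathcal A))$.

*Proof.* In a surviving inequality every $\beta_p$ is at most $0$, so setting the parameters to $0$ cannot decrease the right-hand side. Hence every run of any $v(\mathcal A)$ is a run of $\mathcal A_{0,\infty}$.

Conversely, let $d\in D(\mathcal A_{0,\infty})$. Choose an integer $N$ greater than $d+|c|$ for every constant $c$ of $\mathcal A$. Let $v$ be $0$ on lower-bound parameters and $N$ on upper-bound parameters. The surviving inequalities are the same in $v(\mathcal A)$ and in $\mathcal A_{0,\infty}$. A deleted inequality has right-hand side at least $N+c>d$ under $v$, so it holds throughout any run of duration $d$. Both runs witnessing $d$ are therefore runs of $v(\mathcal A)$. ∎

### 5.2 Self-composition

If $\vec0$ violates the initial invariant of $\mathcal A_{0,\infty}$, there are no runs and we are done. Otherwise we move the invariants onto the edges. An invariant is convex, so it holds during a delay iff it holds at both ends. We may thus replace the guard of each edge $(\ell,g,R,\ell')$ by

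$$g\wedge I(\ell)\wedge I(\ell')[R:=0]$$

and erase all invariants, without changing the runs. We also add a clock $z$ that every edge resets.

Let $\mathcal B$ be the product of two copies of this automaton, with disjoint clocks; the copies of $z$ are called $z$ and $z'$. Its locations are the pairs in $L\times L$, and its initial location is $q_0=(\ell_0,\ell_0)$. An edge of $\mathcal B$ is an edge of one copy, and it leaves the location and the clocks of the other copy untouched. Put $F=F_{priv}\times F_{pub}$.

**Lemma 2.** $d\in D(\mathcal A_{0,\infty})$ iff $\mathcal B$ has a run of duration $d$ that ends in $F$ with $z=z'$.

*Proof.* A clock shows the time since its last reset, or since the start. Its value at a given date thus depends only on the earlier edges of its own copy and on their dates. As there are no invariants, the runs of $\mathcal B$ are exactly the merges, in order of dates, of a run of each copy. If these two runs have durations $t$ and $t'$, their merge has duration $d=\max(t,t')$ and ends with $z=d-t$ and $z'=d-t'$. So $z=z'$ iff $t=t'=d$. ∎

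### 5.3 Eliminating one delay

Let $K\ge1$ be an integer bounding the absolute values of the constants of $\mathcal B$. An *atom* is an inequality

$$x-y\prec c,\qquad c\in\mathbb Z,\quad |c|\le K,$$

where each of $x,y$ is a clock of $\mathcal B$ or the constant $0$. A *bounded zone* is a set of atoms, read as their conjunction. There are finitely many bounded zones. The guards of $\mathcal B$ and the condition $z=z'$ are among them.

**Lemma 3.** Given an edge $e$ of $\mathcal B$, with guard $g$ and reset set $R$, and a bounded zone $Z$, one can compute a bounded zone $\mathrm{Pre}_e(Z)$ such that, for every clock valuation $\mu$,

$$\mu\models\mathrm{Pre}_e(Z)\iff\exists d\ge0:\ \ \mu+d\models g\ \text{ and }\ [\mu+d]_R\models Z.$$

*Proof.* The right-hand side says that $\mu+d\models W$ for some $d\ge0$, where $W=g\wedge Z[R:=0]$ is a bounded zone. Atoms of $W$ with two clocks or with none are unaffected by $d$, and we keep them.

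Every other atom reads $x\prec b$ or $a\prec y$. Clocks are non-negative. So if some $b$ is negative we return the false atom $0<0$, and if some $a$ is negative we drop that atom, which is true. Now every $a$ and every $b$ lies in $[0,K]$.

Evaluated at $\mu+d$, these atoms are upper bounds $d\prec b-x$ and lower bounds $a-y\prec d$, where $x$ and $y$ now denote values under $\mu$. The requirement $0\le d$ is one more such lower bound, with $a=0$ and $y=0$. These bounds have a common solution iff each lower bound is compatible with each upper bound, that is, iff

$$x-y\ \prec\ b-a \tag{2}$$

for every such pair, where (2) is strict when either bound is. Necessity is clear. For sufficiency, take $d$ midway between the largest lower bound and the smallest upper bound, or take $d$ large if there is no upper bound.

Since $a,b\in[0,K]$, we have $|b-a|\le K$, so (2) is an atom. Let $\mathrm{Pre}_e(Z)$ consist of the kept atoms and the atoms (2). ∎

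**Example 2.** For $W=(x<1\wedge y\ge2)$, the bounds are $d<1-x$, $\;2-y\le d$ and $0\le d$. The result is $x-y<-1\wedge x<1$.

### 5.4 The decision procedure

**Theorem 1 ([AS19, Theorem 1]).** *The timed-opacity emptiness problem is decidable for L/U-PTAs.*

*Proof.* Let $G$ be the finite graph whose vertices are the pairs $(q,Z)$ of a location of $\mathcal B$ and a bounded zone. For every edge $e$ of $\mathcal B$ from $q$ to $q'$ and every $Z$, it has an arc

$$(q,\mathrm{Pre}_e(Z))\longrightarrow(q',Z).$$

The *sources* are the vertices $(q_0,Z)$ with $\vec0\models Z$. The *targets* are the vertices $(q,\,z=z')$ with $q\in F$.

By Lemma 3 and induction on $n$, a path $e_1\cdots e_n$ of $\mathcal B$ can be followed from $\mu$, with suitable delays, to a valuation satisfying $Z$ iff

$$\mu\models\mathrm{Pre}_{e_1}(\cdots\mathrm{Pre}_{e_n}(Z)\cdots).$$

So $\mathcal B$ has a run ending in $F$ with $z=z'$ iff $G$ has a path from a source to a target. By Lemmas 1 and 2, this holds iff $D(v(\mathcal A))\neq\emptyset$ for some $v$. Since $G$ is finite and computable, the condition can be tested. ∎

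## 6 Complexity and timed-opacity computation

Theorem 1 does not depend on this section, which records what else the graph $G$ provides.

### 6.1 Complexity

We use two classical results here: nondeterministic polynomial space equals PSPACE [Sav70], and reachability of a location in a TA is PSPACE-hard [AD94].

**Proposition 1.** *With constants written in binary, the timed-opacity emptiness problem for L/U-PTAs is PSPACE-complete.*

*Proof.* The automaton $\mathcal B$ has polynomial size. Keeping only the tightest atom for each ordered pair $(x,y)$, a bounded zone has polynomial size too, and $\mathrm{Pre}_e$ is computable in polynomial time. We can thus guess a path backward from a target to a source while storing only the current vertex. As PSPACE is closed under complement, this gives the upper bound.

For hardness, take a TA with a location $\ell$. Add fresh locations $\ell_{priv}$ and $\ell_f$ without invariants, and unguarded edges $\ell\to\ell_{priv}\to\ell_f$ and $\ell\to\ell_f$. An opaque time exists iff $\ell$ is reachable. ∎

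### 6.2 Computing the execution times

We now recover [AS19, Proposition 1], which states that the opaque times of a TA can be computed. Their periodic shape is known [BDR08, ALMS22], and so is the device of counting time units with a finite automaton [FQSW20, ALM23]. Again, no regions are needed.

**Proposition 2.** *Given an L/U-PTA $\mathcal A$, one can compute ultimately periodic sets $N_0,N_1\subseteq\mathbb N$ such that*

$$\bigcup_vD(v(\mathcal A))=N_0\cup\bigcup_{n\in N_1}(n-1,n).$$

*In particular, this computes $D(\mathcal T)$ for every TA $\mathcal T$ with integer constants and, after rescaling, with rational constants.*

*Proof.* By Lemma 1, the left-hand side is $D=D(\mathcal A_{0,\infty})$. Add to $\mathcal B$ a clock $w$ and, at every location, a loop called a *tick*, with guard $w=1$ and reset set $\{w\}$. For $\theta\in[0,1)$, let $\mu_\theta$ assign $\theta$ to $w$ and $0$ to the other clocks.

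We claim that, for $n\in\mathbb N$, we have $n-\theta\in D$ iff some run started in $(q_0,\mu_\theta)$ has exactly $n$ ticks and ends in $F$ with $z=z'=w=0$.

Each tick lowers $w$ by $1$, so such a run of duration $d$ ends with $w=\theta+d-n$. This forces $d=n-\theta$. Since $z=z'=0$, both copies take their last edge at date $d$, or take none and $d=0$. Erasing the ticks, Lemma 2 gives $d\in D$. Conversely, if $n-\theta\in D$, take the run given by Lemma 2 and insert ticks at the dates $1-\theta,\dots,n-\theta$. This proves the claim.

Build $G$ for the enlarged automaton, with target zone $z=z'=w=0$. As in Theorem 1, $n-\theta\in D$ iff $G$ has a path with exactly $n$ tick arcs from some $(q_0,Z)$ with $\mu_\theta\models Z$ to a target. At $\mu_\theta$, an atom compares $0$, $\theta$ or $-\theta$ with an integer, so its truth value is the same for all $\theta\in(0,1)$.

Let $N_0$ and $N_1$ be the sets of tick counts of these paths for $\theta=0$ and $\theta=1/2$ respectively. Every non-negative real has the form $n-\theta$, so the stated equality holds. Reading tick arcs as a letter and other arcs as silent, $N_0$ and $N_1$ are recognized by finite automata over one letter. They are therefore effectively ultimately periodic. ∎

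## 7 Conclusion

Timed-opacity emptiness for L/U-PTAs reduces to a search in a finite graph of conjunctions. The graph is finite because the difference of two numbers in $[0,K]$ lies in $[-K,K]$.

**Theory.** Our results concern the existence of a suitable valuation, and the times that are opaque for at least one valuation. They do not describe the set of suitable valuations, since Lemma 1 discards that information. Exact synthesis is known to be intractable for L/U-PTAs, and the existence of a valuation making *all* execution times opaque is undecidable for this class (see [ALLMS23, Proposition 5 and Theorem 4]).

**Applications.** The procedure needs only substitution, subtraction and comparison of integers, which may make it convenient for teaching or for formalization in a proof assistant. We have not evaluated its practical performance.
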